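\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ont}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\cc}[1]{\textup{\textsc{#1}}}

\title{The Complexity of Extending a Fixed Normalised\\ \dl{ALCHOIQ} Ontology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
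We determine what a fixed set of expressive axioms costs when it is combined with a growing lightweight ontology. Let $\Ont$ be any \dl{ALCHOIQ} ontology in the normal form used in consequence-based reasoning. Deciding whether $\Ont\cup\T$ is satisfiable, for a given \dl{ELHO} ontology $\T$, is either in \cc{P} or complete for one of \cc{NP}, \cc{PSpace}, \cc{ExpTime} and \cc{NExpTime}. All five cases occur. We characterise them by the models of $\Ont$ and show that the applicable case is computable. When $\T$ instead ranges over \dl{ALCHOI}, \dl{ALCHOQ}, \dl{ALCHIQ} or Horn-\dl{ALCHOIQ}, with numbers in unary, we obtain a decidable dichotomy between membership in \cc{ExpTime} and \cc{NExpTime}-completeness.
\end{abstract}

\section{Introduction}

Description logics (DLs) range from the tractable \dl{EL} family to \cc{NExpTime}-complete logics such as \dl{ALCHOIQ}. Ontologies often cross these boundaries only slightly: many are lightweight except for a small number of axioms \cite{CFCHH14a}. One would like a reasoner to pay only for what those axioms actually do.

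This aim has shaped \emph{consequence-based} reasoning, which began with \dl{EL} \cite{BBL05} and was carried over to Horn-\dl{SHIQ} \cite{Kaz09} and \dl{SRIQ} \cite{BMCSH16}. Tena Cucala, Cuenca Grau and Horrocks \cite{TCH18,TCH21} reached \dl{ALCHOIQ}. The \emph{pay-as-you-go} guarantee stated in \cite{TCH18} is polynomial time on \dl{ELHO}, and exponential time on the four fragments that omit one of disjunction, inverse roles, number restrictions and nominals. They attribute the remaining cost to the joint interaction of these four features.

Guarantees of this kind concern languages, and so do the matching lower bounds \cite{BBL05,BBL08,Tob00}. They do not say what a \emph{particular} set of expressive axioms costs. Sufficient conditions for tractability are known, based on rewriting \cite{CFCHH14a}, on acyclicity of Horn ontologies \cite{CFCHH14b}, and on decompositions \cite{SMH14}, but they come with no converse for an individual ontology. The closest earlier work is by Kurucz, Wolter and Zakharyaschev \cite{KWZ10}. They fix constraints on roles, let an \dl{EL} input vary, and ask for dichotomies. They obtain them for special families, such as universal constraints on a reflexive and transitive relation. Dichotomies for individual ontologies are also known in data complexity \cite{LW17,HLPW20}, where the varying input is an ABox and cannot introduce existential axioms.

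In this paper we fix an arbitrary normalised \dl{ALCHOIQ} ontology $\Ont$ and classify the complexity of reasoning with its extensions, for each of the five fragments considered in \cite{TCH18}. For \dl{ELHO} extensions the problem is in \cc{P}, or is complete for \cc{NP}, \cc{PSpace}, \cc{ExpTime} or \cc{NExpTime} (Theorem~\ref{thm:main}). The case can be computed from $\Ont$. The criterion for the last case gives an exact meaning to the interaction of the four features; an ontology can use all four and still fall in the first case. For extensions in the other four fragments, with numbers in unary, the problem is in \cc{ExpTime} or \cc{NExpTime}-complete, again by a decidable criterion (Theorem~\ref{thm:four}).

The normal form matters. Extensions may use every symbol of $\Ont$, including names introduced by normalisation. Our upper bounds therefore transfer from a normal form to the ontology it came from, but our lower bounds need not. The bounds concern the problems themselves, and we do not claim that an existing calculus attains them. All proofs are in the appendices.

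\section{Preliminaries}

\noindent\textbf{Description logics.}
An \emph{ontology} is a finite set of axioms of the forms in Table~\ref{tab:nf}. Forms DL1--DL8 are those of \cite{TCH18}. We add DL9 so that universal restrictions can be stated without naming an inverse role. The semantics is the usual one: domains may be infinite, and there is no unique name assumption. An element is \emph{named} if it interprets an individual.

\begin{table}[h]
\centering
\begin{tabular}{ll@{\qquad}ll@{\qquad}ll}
DL1 & $B_1\sqcap\dots\sqcap B_k\sqsubseteq C_1\sqcup\dots\sqcup C_m$ &
DL4 & $B\sqsubseteq{\leq}n\,S.C$ & DL7 & $\{o\}\sqsubseteq B$\\
DL2 & $B\sqsubseteq{\geq}n\,S.C$ & DL5 & $S\sqsubseteq S'$ & DL8 & $B\sqsubseteq\{o\}$\\
DL3 & $\exists S.B\sqsubseteq C$ & DL6 & $U\sqsubseteq V^-$ & DL9 & $B\sqsubseteq\forall S.C$
\end{tabular}
\caption{Normal form. The $B$'s and $C$'s are concept names, $S,S',U,V$ are role names, $o$ is an individual, $k,m\geq0$, and $n\geq1$ is written in unary.}
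\label{tab:nf}
\end{table}

In \dl{ALCHOI}, DL4 is excluded and $n=1$ in DL2. In \dl{ALCHOQ}, DL6 is excluded. In \dl{ALCHIQ}, DL7 and DL8 are excluded. \emph{Horn} ontologies have $m\leq1$ in DL1 and $n=1$ in DL4. \dl{ELHO} consists of the Horn \dl{ALCHOI} ontologies without DL6 and DL9. A \emph{Horn strengthening} of $\Ont$ keeps one disjunct in each DL1 axiom with $m\geq2$ and sets $n=1$ in each DL4 axiom. It entails $\Ont$.

We write $\top$ or $\{o\}$ for a concept name declared equivalent to it. When constructing extensions we use complex concepts, and the usual polynomial normalisation with fresh names is understood.

\medskip\noindent\textbf{Known results.}
Ontologies translate into $\mathcal{C}^2$, the two-variable logic with counting, whose satisfiability problem is in \cc{NExpTime} \cite{PH05}. Satisfiability is in \cc{ExpTime} for Horn ontologies \cite{ORS10} and for ontologies without DL8 \cite{Tob01}. It is \cc{ExpTime}-hard for \dl{ALC} TBoxes \cite{Sch91}. The models of a Horn ontology are closed under direct products \cite{Hod93}.

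\section{A Classification for \dl{ALCHOIQ}}

Fix an ontology $\Ont$. For a fragment $\mathcal{L}$, the problem $\Ext_{\mathcal{L}}(\Ont)$ is to decide, given an $\mathcal{L}$ ontology $\T$ over any signature, whether $\Ont\cup\T$ is satisfiable. We drop the subscript when $\mathcal{L}$ is \dl{ELHO}. Concept subsumption in \dl{ELHO} extensions of $\Ont$ is polynomially equivalent to the complement of $\Ext(\Ont)$.

\subsection{Definition of the Levels}

We write a DL4 axiom $\alpha\in\Ont$ as $B_\alpha\sqsubseteq{\leq}n_\alpha S_\alpha.C_\alpha$. In a model $\I$, the set $N_\alpha(d)$ of \emph{$\alpha$-neighbours} of $d$ consists of the $S_\alpha$-successors of $d$ in $C_\alpha^\I$ if $d\in B_\alpha^\I$, and is empty otherwise. A role $U$ is \emph{reversible} if $\Ont$ contains an axiom $U\sqsubseteq V^-$. It \emph{feeds} $\alpha$ in $\I$ if some such $V$ has $V^\I\subseteq S_\alpha^\I$.

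\begin{definition}
A pair $(d,e)$ in a model $\I$ of $\Ont$ is a \emph{channel} if $e\in N_\alpha(d)$ for some $\alpha$, or $(d,e)\in U^\I$ for some reversible $U$. It is a \emph{tether} if $e\in N_\alpha(d)$ and $(e,d)\in U^\I$ for some $\alpha$ and some $U$ that feeds $\alpha$.
\end{definition}

Along a channel, an \dl{ELHO} extension can try to pass arbitrary conjunctions from $d$ to $e$. Tethers are the edges along which the calculi of \cite{HS05,TCH18} introduce new nominals. A tether is a channel in both directions.

\begin{definition}
A model $\I$ of $\Ont$ is \emph{disjunctive} if one of the following holds.
\begin{enumerate}[label=D\arabic*.]
\item For some DL1 axiom with $m\geq2$, $\I$ violates $B_1\sqcap\dots\sqcap B_k\sqsubseteq C_j$ for every $j$.
\item For some $\alpha$, some $U$ feeding $\alpha$ and some $d$, two elements of $N_\alpha(d)$ have a $U$-edge to $d$.
\item For some $\alpha$ there are $d\neq d'$ with $|N_\alpha(d)|\geq2$ and $N_\alpha(d')\neq\emptyset$.
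\end{enumerate}
\end{definition}

Paths in models are directed and do not repeat elements. A \emph{$k$-tree} is a subdivision of the complete binary tree of height $k$ whose edges, directed away from the root, are channels. A \emph{$k$-ladder} consists of a path of channels, a disjoint path of tethers, and $k$ pairwise disjoint \emph{rungs}. Each rung is a path of channels from the first path to the second that meets them only at its ends.

\begin{definition}
The \emph{level} of $\Ont$ is the largest $i$ for which condition C$i$ holds, or $0$ if none holds.
\begin{enumerate}[label=C\arabic*.]
\item Some model of $\Ont$ satisfies no Horn strengthening of $\Ont$.
\item The models of $\Ont$ contain paths of channels of unbounded length.
\item The models of $\Ont$ contain $k$-trees for all $k$, or they contain $k$-ladders for all $k$, or there is no finite bound on the size of the disjunctive models.
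\item The disjunctive models of $\Ont$ contain paths of tethers of unbounded length.
\end{enumerate}
\end{definition}

\subsection{The Classification and its Properties}

\begin{theorem}[Lightweight extensions]\label{thm:main}
Let $\Ont$ be an ontology in the normal form of Table~\ref{tab:nf}. If $\Ont$ has level $0$, then $\Ext(\Ont)$ is in \cc{P}. If it has level $1$, $2$, $3$ or $4$, then $\Ext(\Ont)$ is complete for \cc{NP}, \cc{PSpace}, \cc{ExpTime} or \cc{NExpTime}, respectively, under polynomial-time reductions.
\end{theorem}

The degree of the polynomial at level $0$ depends on $\Ont$. Unless $\cc{P}=\cc{NP}$, level $0$ is exactly the tractable case. Unless $\cc{ExpTime}=\cc{NExpTime}$, level $4$ is exactly the case in which exponential time does not suffice.

\begin{proposition}\label{prop:meta}
The level of an ontology in normal form is computable. Deciding whether it is $0$ is \cc{coNExpTime}-complete.
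\end{proposition}

Each of the other four fragments lacks one feature. The complexity rises when $\Ont$ supplies that feature without bound.

\begin{theorem}[Expressive extensions]\label{thm:four}
Let $\Ont$ be in normal form and let $\mathcal{L}$ be one of the fragments below, with numbers in unary. Then $\Ext_{\mathcal{L}}(\Ont)$ is \cc{NExpTime}-complete if the stated condition holds, and is in \cc{ExpTime} otherwise. Each condition is decidable.
\begin{itemize}
\item \dl{ALCHOI}: the models of $\Ont$ contain arbitrarily long paths in which every step $(d,e)$ has $e\in\bigcup_\alpha N_\alpha(d)$.
\item \dl{ALCHOQ}: the models of $\Ont$ contain arbitrarily long paths along reversible roles.
\item Horn: $\Ont$ has arbitrarily large models that satisfy no Horn strengthening.
\item \dl{ALCHIQ}: $\Ont$ has arbitrarily large models in which the left side of some DL8 axiom is nonempty.
\end{itemize}
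\end{theorem}

\begin{example}
The ontology
\[
\{o\}\sqsubseteq A\sqcup A',\quad U\sqsubseteq S^-,\quad \top\sqsubseteq{\leq}1\,S.\top,\quad
\exists S.\top\sqsubseteq B,\quad \top\sqsubseteq\forall S.C,\quad B\sqcap C\sqsubseteq\bot
\]
uses all four features and has level $0$. Every model satisfies a Horn strengthening, and paths of channels have at most two edges. The axiom $\{o\}\sqsubseteq{\leq}2\,S.\top$ has level $1$. One functional role gives level $2$, and two functional roles give level $3$. The axioms $U\sqsubseteq S^-$ and $\top\sqsubseteq{\leq}2\,S.\top$ together have level $4$.

Ladders cannot be dropped from C3. Let $R,V,S,U$ be functional, and let $S$ and $U$ be mutually inverse. Put the domains of $R$ and $V$ in $B$. Put the range of $V$ and the domains of $S$ and $U$ in $C$, and let $B\sqcap C\sqsubseteq\bot$. This ontology is Horn and its models have no $3$-tree. It has level $3$, since $V$-edges can serve as rungs from an $R$-path to an $S$-path. An extension can attach the $S$-path to a nominal and use it as a memory of exponential size.
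\end{example}

\section{Conclusion and Future Work}

We have classified the cost of extending any fixed normalised \dl{ALCHOIQ} ontology by \dl{ELHO} axioms, and have located the jump to \cc{NExpTime} for four larger extension languages. The classification gives a target for pay-as-you-go reasoners that refers to the axioms present and not only to their language. We leave open the classification for ontologies outside the normal form, and for transitive roles and role chains. We have also not measured the levels of ontologies used in practice.

\begin{thebibliography}{99}\small
\bibitem{BBL05} F.~Baader, S.~Brandt, C.~Lutz. Pushing the \dl{EL} envelope. \emph{IJCAI}, 2005.
\bibitem{BBL08} F.~Baader, S.~Brandt, C.~Lutz. Pushing the \dl{EL} envelope further. \emph{OWLED}, 2008.
\bibitem{BMCSH16} A.~Bate, B.~Motik, B.~Cuenca Grau, F.~Siman\v{c}\'ik, I.~Horrocks. Extending consequence-based reasoning to \dl{SRIQ}. \emph{KR}, 2016.
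\bibitem{CEO09} D.~Calvanese, T.~Eiter, M.~Ortiz. Regular path queries in expressive description logics with nominals. \emph{IJCAI}, 2009.
\bibitem{CFCHH14a} D.~Carral, C.~Feier, B.~Cuenca Grau, P.~Hitzler, I.~Horrocks. \dl{EL}-ifying ontologies. \emph{IJCAR}, 2014.
\bibitem{CFCHH14b} D.~Carral, C.~Feier, B.~Cuenca Grau, P.~Hitzler, I.~Horrocks. Pushing the boundaries of tractable ontology reasoning. \emph{ISWC}, 2014.
\bibitem{HLPW20} A.~Hernich, C.~Lutz, F.~Papacchini, F.~Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. \emph{ACM Trans.\ Comput.\ Log.} 21, 2020.
\bibitem{Hod93} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
\bibitem{HS05} I.~Horrocks, U.~Sattler. A tableaux decision procedure for \dl{SHOIQ}. \emph{IJCAI}, 2005.
\bibitem{Kaz09} Y.~Kazakov. Consequence-driven reasoning for Horn \dl{SHIQ} ontologies. \emph{IJCAI}, 2009.
\bibitem{KWZ10} A.~Kurucz, F.~Wolter, M.~Zakharyaschev. Islands of tractability for relational constraints: towards dichotomy results for the description logic \dl{EL}. \emph{Advances in Modal Logic} 8, 271--291, 2010.
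\bibitem{LW17} C.~Lutz, F.~Wolter. The data complexity of description logic ontologies. \emph{Log.\ Methods Comput.\ Sci.} 13, 2017.
\bibitem{ORS10} M.~Ortiz, S.~Rudolph, M.~\v{S}imkus. Worst-case optimal reasoning for the Horn-DL fragments of OWL 1 and 2. \emph{KR}, 2010.
\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{J.\ Log.\ Lang.\ Inf.} 14, 2005.
\bibitem{Sch91} K.~Schild. A correspondence theory for terminological logics: preliminary report. \emph{IJCAI}, 1991.
\bibitem{SMH14} F.~Siman\v{c}\'ik, B.~Motik, I.~Horrocks. Consequence-based and fixed-parameter tractable reasoning in description logics. \emph{Artif.\ Intell.} 209, 2014.
\bibitem{TCH18} D.~Tena Cucala, B.~Cuenca Grau, I.~Horrocks. Consequence-based reasoning for description logics with disjunction, inverse roles, number restrictions, and nominals. \emph{IJCAI}, 1970--1976, 2018. arXiv:1805.01396.
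\bibitem{TCH21} D.~Tena Cucala, B.~Cuenca Grau, I.~Horrocks. Pay-as-you-go consequence-based reasoning for the description logic \dl{SROIQ}. \emph{Artif.\ Intell.} 298, 103518, 2021.
\bibitem{Tob00} S.~Tobies. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. \emph{J.\ Artif.\ Intell.\ Res.} 12, 2000.
\bibitem{Tob01} S.~Tobies. \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.
\end{thebibliography}

\appendix

\section{Closed models and patterns}

The \emph{type} of an element is the set of concept names of $\Ont$ that it satisfies. Two distinct elements are \emph{linked} if a role edge joins them in either direction. For a model $\I$, let $\HH_\I$ be the set of all DL5 axioms over the roles of $\Ont$ that hold in $\I$.

A \emph{choice of witnesses} selects $n$ distinct $S$-successors in $C$ for every axiom $B\sqsubseteq{\geq}n\,S.C$ and every element of $B$. The selected $S$-edges are the \emph{witness edges}. The \emph{closure} of an edge is the set of edges derivable from it by DL5 and DL6. We often use the following fact: deleting edges from a model leaves a model, provided that the remaining edges include the witness edges and are closed under DL5 and DL6.

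\subsection{Closed models}

Let $D$ be a finite set of elements of $\J$. Such sets always include the named elements. The \emph{diagram} $\diag(D)$ has an individual for each element of $D$ and states all atomic and negated atomic facts about them. It is an \dl{ELHO} ontology. For instance, $\neg S(a,b)$ is $\{a\}\sqcap\exists S.\{b\}\sqsubseteq\bot$, and $a\neq b$ is $\{a\}\sqcap\{b\}\sqsubseteq\bot$. A model \emph{contains $D$} if it has $\J|_D$ as an induced substructure.

\begin{lemma}\label{lem:closed}
Every model of an ontology $\K$ is an induced substructure of a model $\J$ of $\K$ with the following property. Whenever a universal formula $\varphi(\bar a)$ with parameters holds in $\J$, there is a finite $D\supseteq\bar a$ with $\K\cup\diag(D)\models\varphi(\bar a)$. We call such a model \emph{closed}.
\end{lemma}

\begin{proof}
Ontologies are $\forall\exists$ theories, so every model extends to an existentially closed model $\J$ \cite[Section~8.2]{Hod93}. This means that universal formulas with parameters that hold in $\J$ hold in every model of $\K$ extending $\J$. They thus follow from $\K$ and the full diagram of $\J$. Apply compactness.
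\end{proof}

\subsection{Patterns}

A \emph{pattern} is a finite simple graph of degree at most three, with a type on each vertex and a set of roles of $\Ont$ on each ordered pair of adjacent vertices. The \emph{label} of an edge $(u,v)$ consists of both types and both role sets. An \emph{occurrence} of a pattern in a model is an injective map that preserves types and labels exactly. It is \emph{induced} if non-adjacent vertices have unlinked images. The \emph{star} of $v$ consists of the centre $v$, its edges and their other ends. There are finitely many stars up to isomorphism.

The next lemma uses edge exchange, a device familiar from work on $\mathcal{C}^2$ \cite{PH05}. Here and below, $\HH$ is a set of DL5 axioms over the roles of $\Ont$.

\begin{lemma}\label{lem:rewire}
Let $\J\models\Ont\cup\HH$, let $D$ be finite, and let $\Gamma$ be a pattern. For each vertex $v$, let $F_v$ be an infinite family of pairwise disjoint occurrences of its star in $\J$. Then some model of $\Ont\cup\HH$ contains $D$ and has an induced occurrence of $\Gamma$ that avoids $D$. In it, the image of $v$ has the same numbers $|N_\alpha|$ as the centre of some member of $F_v$ has in $\J$.
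\end{lemma}

\begin{proof}
Pick $M$ members of each $F_v$ so that all picked occurrences are pairwise disjoint and avoid $D$. Unlink every pair of elements unless both lie in $D$, or they form an edge of a picked occurrence, or one is a witness or an $\alpha$-neighbour of the other. This leaves a model with the same sets $N_\alpha$. The picked occurrences now span $O(M)$ linked pairs.

Choose one picked occurrence for each vertex, uniformly and independently. The expected number of links between different chosen occurrences is $O(1/M)$. For large $M$, some choice therefore has none.

Let $c_v$ be the centre chosen for $v$, and let $l_{vu}$ be the leaf of that occurrence which represents the neighbour $u$. For each edge $\{u,v\}$, the pairs $(c_u,l_{uv})$ and $(l_{vu},c_v)$ have the same label. Unlink them, and give that label to the unlinked pairs $(c_u,c_v)$ and $(l_{vu},l_{uv})$. Each of the four elements trades one neighbour for another of the same type, joined by the same roles. All axioms and all numbers $|N_\alpha|$ are preserved, and $v\mapsto c_v$ is the required occurrence.
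\end{proof}

Let $\St$ be a set of stars that is closed under removing leaves. The pair $(\HH,\St)$ is a \emph{palette} if some model of $\Ont\cup\HH$ has infinitely many disjoint occurrences of each star in $\St$. A pattern is \emph{drawn from} the palette if all its stars lie in $\St$. By Lemma~\ref{lem:rewire}, it then occurs in a model of $\Ont\cup\HH$. A label determines whether its edge is a channel or a tether, where we read $V^\I\subseteq S_\alpha^\I$ as $(V\sqsubseteq S_\alpha)\in\HH$.

\begin{lemma}\label{lem:palette}
There is a constant $c$, depending only on $\Ont$, with the following property. For each model $\I$ of $\Ont$ there are a palette $(\HH_\I,\St)$ and at most $c$ \emph{exceptional} elements such that every star with an occurrence avoiding them lies in $\St$.
\end{lemma}

\begin{proof}
There are finitely many pairs $(\HH,\St)$. By compactness there is an $M$ such that $(\HH,\St)$ is a palette whenever some model of $\Ont\cup\HH$ has $M$ disjoint occurrences of each star in $\St$. Let $\St$ consist of the stars with $M$ disjoint occurrences in $\I$. For every other star take a maximal disjoint family of occurrences, and declare its elements exceptional.
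\end{proof}

Fix a palette. For channel labels, write $\eta\to\eta'$ if $\St$ contains the star with incoming edge $\eta$ and outgoing edge $\eta'$. Let $\to_t$ be the restriction of this relation to tether labels. A \emph{fork} $(\eta,\eta',\eta'')$ is a star in $\St$ with incoming channel $\eta$ and outgoing channels $\eta',\eta''$. A \emph{junction} $(\theta,\theta',\zeta)$ is a star in $\St$ with incoming tether $\theta$, outgoing tether $\theta'$ and incoming channel $\zeta$.

\begin{lemma}\label{lem:shapes}
The models of $\Ont$ contain
\begin{enumerate}[label=(\alph*)]
\item arbitrarily long paths of channels iff some palette has a label with $\eta\to^+\eta$;
\item $k$-trees for all $k$ iff some palette has a fork with $\eta'\to^*\eta$ and $\eta''\to^*\eta$;
\item $k$-ladders for all $k$ iff some palette has a fork and a junction with $\eta'\to^*\eta$, $\eta''\to^*\zeta$ and $\theta'\to_t^*\theta$.
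\end{enumerate}
\end{lemma}

\begin{proof}
From right to left, repeating the given stars and walks draws arbitrarily large patterns of the required shape.

Conversely, removing $c$ elements from a sufficiently large path, tree or ladder leaves a large one. In a ladder, each of the two paths splits into at most $c+1$ pieces, and many rungs join the same two pieces. By Lemma~\ref{lem:palette}, some palette thus draws arbitrarily large patterns of that shape.

For (a), a long path repeats a label. For (b), suppose that every fork has an outgoing label from which its incoming label is unreachable. Descend a tree, taking such an edge at every fork. The incoming labels of the forks passed are pairwise distinct, which bounds the height. For (c), a large ladder has two rungs that start at equal forks and end at equal junctions. One of these rungs and the two stretches between them give the three walks.
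\end{proof}

\section{Proof of the lower bounds}

We show that C1, C2, C3 and C4 imply hardness for \cc{NP}, \cc{PSpace}, \cc{ExpTime} and \cc{NExpTime}, respectively. Disjunctiveness and tethers are first-order definable. By compactness, disjunctive models of unbounded size yield an infinite one, and C4 yields one with an infinite path of tethers.

\subsection{Simulating disjunction}

That an entailed disjunction lets \dl{EL} simulate negation is an idea of \cite{BBL05}. We need to obtain one from a fixed ontology while constraining only a finite part of a given model. By \dl{ALCHO} we mean \dl{ALCHOI} without DL6.

\begin{lemma}\label{lem:switch}
Let $\I$ be a disjunctive model of $\Ont$, let $\HH=\HH_\I$, and let $\J\supseteq\I$ be a closed model of $\Ont\cup\HH$. There are a finite $D\subseteq\J$ and a polynomial translation of \dl{ALCHO} ontologies $\T$ into \dl{ELHO} ontologies $\T'$ such that $\Ont\cup\T'\models\HH\cup\T$, and every model of $\Ont\cup\HH\cup\T$ that contains $D$ expands to a model of $\T'$.
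\end{lemma}

\begin{proof}
We first build an \dl{ELHO} ontology $\G$, with fresh concept names $X,Y,Z$, such that $\Ont\cup\G\models X\sqsubseteq Y\sqcup Z$. It includes $\HH$ and $\diag(D)$. In each case below, $D$ is taken large enough to contain the elements mentioned and, by Lemma~\ref{lem:closed}, to enforce the stated universal fact. We also give elements $p,q\in D$. In any model of $\Ont\cup\HH$ containing $D$, setting $X=\{p,q\}$ and taking $Y,Z$ least will satisfy $\G$, with $p\notin Z$ and $q\notin Y$.

\emph{Case D1.} Take a counterexample to each of the $m$ strengthened axioms. The intersection of their types violates the original axiom, so it is not realised in $\J$. Hence some $p,q$ have types $\sigma,\tau$ such that no element has type $\sigma\cap\tau$. This is the universal fact. Add $X\sqsubseteq A$ for $A\in\sigma\cap\tau$, add $X\sqcap A\sqsubseteq Y$ for $A\in\sigma\setminus\tau$, and add $X\sqcap A\sqsubseteq Z$ for the concept names $A\notin\sigma$ of $\Ont$.

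\emph{Case D2.} The elements of $C_\alpha^\J$ with a $U$-edge to $d$ lie in $N_\alpha(d)$. List them as $e_1,\dots,e_r$, where $r\geq2$. The universal fact is that there are no others. Add $X\sqsubseteq C_\alpha\sqcap\exists U.\{d\}$, $\{e_1\}\sqsubseteq Y$, and $\{e_j\}\sqsubseteq Z$ for $j\geq2$. Let $p=e_1$ and $q=e_2$.

\emph{Case D3.} Let $p$ maximise $|N_\alpha|$ in $\J$, let $q$ maximise it among the other elements, and let $m=|N_\alpha(q)|\geq1$. With a fresh role $W\sqsubseteq S_\alpha$ and fresh pairwise disjoint concepts $E_1,\dots,E_m$, add
\[
X\sqsubseteq B_\alpha\sqcap\exists W.C_\alpha\sqcap\exists S_\alpha.(C_\alpha\sqcap E_1)\sqcap\dots\sqcap\exists S_\alpha.(C_\alpha\sqcap E_m).
\]
An element of $X$ with at most $m$ $\alpha$-neighbours has a $W$-successor in some $E_i$. For the expansion, colour $N_\alpha(q)$ bijectively by the $E_i$, and let $W=\{(p,p'),(q,q')\}$ with $p'\in N_\alpha(p)$ and $q'\in N_\alpha(q)$ chosen as follows.
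\begin{itemize}
\item If $|N_\alpha(p)|>m$, the universal fact is that only $p$ has more than $m$ $\alpha$-neighbours. Add $\{p\}\sqsubseteq Y$ and $\exists W.E_i\sqsubseteq Z$ for all $i$. Take $p'\notin N_\alpha(q)$ and leave it uncoloured. Extend the colouring so that all colours appear in $N_\alpha(p)$. Take any $q'$.
\item If $|N_\alpha(p)|=m$, then $m\geq2$, and the universal fact is that no element has more than $m$ $\alpha$-neighbours. Add $\exists W.E_1\sqsubseteq Y$ and $\exists W.E_i\sqsubseteq Z$ for $i\geq2$. Extend the colouring bijectively to $N_\alpha(p)$, and take $p'\in E_1$ and $q'\in E_2$.
\end{itemize}

Now let $\T'$ contain $\G$ and, for every concept name $A$ of $\T$, the axioms
\[
\top\sqsubseteq\exists W_A.X,\qquad \exists W_A.Y\sqsubseteq A,\qquad \exists W_A.Z\sqsubseteq\bar A,\qquad A\sqcap\bar A\sqsubseteq\bot,
\]
with $W_A$ and $\bar A$ fresh. They force $\bar A$ to be the complement of $A$. They are satisfied by letting $W_A$ send the elements of $A$ to $p$ and all others to $q$. Using the complements, rewrite DL1 as a disjointness axiom and DL9 as $\exists S.\bar C\sqsubseteq\bar B$. Copy the other axioms of $\T$.
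\end{proof}

If $\Ont$ has a disjunctive model, Lemma~\ref{lem:switch} reduces propositional satisfiability to $\Ext(\Ont)$. If it has an infinite one, the lemma reduces the satisfiability of \dl{ALC} TBoxes over fresh symbols, since a satisfiable such TBox has models of every infinite cardinality. This gives \cc{ExpTime}-hardness.

To finish C1, suppose that the model in C1 fails D1. Then for some $\alpha$ the maximum $m$ of $|N_\alpha(d)|$ over all models is at least $2$. Given a CNF, assert that a fresh individual $d$ lies in $B_\alpha$ and has $\alpha$-neighbours in $m$ fresh disjoint concepts $E_i$. For each variable $x$ add $W_x\sqsubseteq S_\alpha$, $\{d\}\sqsubseteq\exists W_x.C_\alpha$, $\exists W_x.E_1\sqsubseteq A_x$, and $\exists W_x.E_i\sqsubseteq A_{\neg x}$ for $i\geq2$. Then $d$ must satisfy $A_x$ or $A_{\neg x}$, and these choices can be made independently. For each clause, forbid the conjunction of the names of its negated literals. The result is satisfiable with $\Ont$ iff the CNF is satisfiable.

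\subsection{Condition C4}\label{sec:nexp}

Let $\I$ be disjunctive with an infinite path of tethers, and take $\HH,\J,D$ from Lemma~\ref{lem:switch}. We force exponentially many singletons. The difficulty is that an element need not reach the bound $n_\alpha$, so we first find bounds that are reached.

For a two-leaf star $s$, an axiom $\alpha$ and a number $m\leq n_\alpha$, consider the occurrences of $s$ in $\J$ whose centre has exactly $m$ $\alpha$-neighbours. If they include no infinite disjoint family, add the elements of a maximal disjoint family to $D$. For $s$ occurring outside the enlarged $D$, let $m(s,\alpha)$ be the largest number of $\alpha$-neighbours at the centre of such an occurrence. This number is attained by an infinite disjoint family. That it is an upper bound outside $D$ is a universal fact. All these facts follow from $\Ont\cup\HH\cup\diag(D')$ for some finite $D'\supseteq D$.

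A tail of the path avoids $D'$ and repeats a label. We obtain a periodic sequence $\eta_0,\eta_1,\dots$ of tether labels such that each star $s_i$, with incoming edge $\eta_{i-1}$ and outgoing edge $\eta_i$, occurs outside $D'$. We view $\eta_i$ as joining positions $i$ and $i+1$. Let $\alpha_i$ be an axiom that makes $\eta_i$ a tether, and let $m_i=m(s_i,\alpha_i)$.

Given $n$, let $L=2^{2n}-1$. Take a fresh concept $P$ and $2n$ counter bits, and let $P_i$ be the set of elements of $P$ with value $i$. Let $\T_n$ consist of $\diag(D')$ and the following requirements.
\begin{enumerate}
\item $P_0$ and $P_1$ are nominals. Elements of $P_i$ have the type of position $i$ and lie outside $D'$.
\item Let $j=i\pm1$ lie in $[0,L]$, and let $\rho$ be the set of roles prescribed from position $i$ to position $j$. Each element of $P_i$ has a successor in $P_j$ under a fresh common subrole of $\rho$. Under the roles of $\Ont$ outside $\rho$, it has no successor in $P$ with value congruent to $j$ modulo $4$.
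\item For $0<i<L$, each element of $P_i$ has $m_i-1$ distinct $\alpha_i$-neighbours, none of which is in $P$ with value congruent to $i+1$ modulo $4$.
\end{enumerate}
This is an \dl{ALCHO} ontology of polynomial size. Residues modulo the period are computed from the bits by Boolean axioms, and counters are incremented or decremented along the fresh roles as usual. For item~3, select the neighbours by fresh roles $W_j\sqsubseteq S_{\alpha_i}$. For $j\neq j'$, require $\bigsqcup_b(\forall W_j.X_b\sqcap\forall W_{j'}.\neg X_b)$ over $O(n)$ fresh names $X_b$. This forces distinctness. It can be satisfied when $O(L)$ elements are selected in total, by giving them distinct codes of equal weight.

In every model of $\Ont\cup\HH\cup\T_n$, each $P_i$ is a singleton. Suppose $P_{i-1}=\{x\}$ and $P_i=\{y\}$ with $i<L$, and let $z\in P_{i+1}$ be the successor of $y$ from item~2. By items~1 and~2, $(x,y,z)$ is an occurrence of $s_i$ outside $D'$. Hence $|N_{\alpha_i}(y)|\leq m_i$. Every element of $P_{i+1}$ lies in $C_{\alpha_i}$ and has an edge to $y$ under a role feeding $\alpha_i$, so it lies in $N_{\alpha_i}(y)$. Item~3 leaves room for only one such element.

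Conversely, apply Lemma~\ref{lem:rewire} to the path on positions $0,\dots,L$, using families that attain the numbers $m_i$. We get a model of $\Ont\cup\HH$ that contains $D'$ and expands to a model of $\T_n$.

Now read values as coordinates on the $2^n\times2^n$ torus. Require each element of $P$ to have a successor in $P$ under each of two fresh roles, which increment the respective coordinate. As in \cite{Tob00}, \dl{ALC} axioms over fresh names then express the \cc{NExpTime}-complete torus tiling problem. Lemma~\ref{lem:switch} completes the reduction.

\subsection{Paths, trees and ladders}

It remains to treat C2 and the first two cases of C3. We may assume that $\Ont$ has no infinite disjunctive model. Fix a palette $(\HH,\St)$ from Lemma~\ref{lem:shapes}, and extend a model witnessing it to a closed model $\J$ of $\Ont\cup\HH$. Since $\J$ is infinite, it fails D3. So for each $\alpha$, at most one element has two $\alpha$-neighbours. By Lemma~\ref{lem:closed} there is a finite $D$ such that
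\begin{equation}\label{eq:fun}
\text{in every model of }\Ont\cup\HH\cup\diag(D),\text{ all }d\notin D\text{ have }|N_\alpha(d)|\leq1\text{ for all }\alpha.
\end{equation}

A \emph{program} is a pattern $\Gamma$ drawn from the palette whose edges are oriented as channels. It is acyclic, every vertex is reachable from a root, and every vertex has at most two children. Each vertex $v$ has a \emph{state}, which is a bit string of a common length, a colour from a fixed finite set, and a propositional variable $M_v$. We require the following.
\begin{itemize}
\item A vertex and its neighbours have pairwise distinct colours.
\item A Boolean circuit computes, from the state of $v$, its type, the states, colours and edge labels of its children, and a set of Horn clauses over the variables of $v$ and its children.
\item All vertices with more than one parent, if any, lie on one \emph{rail}. This is a path $q_r\to\dots\to q_0$ in which every $(q_i,q_{i+1})$ is a tether. No other vertex has the state of $q_0$.
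\end{itemize}

\begin{lemma}\label{lem:program}
From the circuit and the states of the root and of $q_0$, one can compute in polynomial time an \dl{ELHO} ontology $\T$ such that $\Ont\cup\T$ is satisfiable iff the set of all clauses of the program is satisfiable.
\end{lemma}

\begin{proof}
Let $\T$ include $\HH$ and $\diag(D)$. Use two concept names for each state bit and each gate, one per truth value, and evaluate the circuit by Horn DL1 axioms. An element \emph{carries} a state if it has the corresponding names. A fresh individual carries the root state. If there is a rail, every carrier of the state of $q_0$ equals another fresh individual.

The remaining axioms are guarded by outputs of the circuit. A carrier of the state of $v$ has the concept names in the type of $v$ and lies outside $D$. Let $w$ be the $j$th child of $v$, let $\kappa$ be its colour, and let $\rho$ be the role set from $v$ to $w$. The carrier has a $W_{j,\rho}$-successor with the concept names in the type of $w$ and with a name $\mathit{Col}_\kappa$. Here $W_{j,\rho}$ is a fresh subrole of all roles in $\rho$.

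The carrier can \emph{send} a concept name $A$ to that successor. If $(v,w)$ is a channel because of $\alpha$, the carrier derives $\exists S_\alpha.(C_\alpha\sqcap A)$, and $A$ arrives by~\eqref{eq:fun}. Otherwise $\rho$ contains some $U$ with $U\sqsubseteq V^-$ in $\Ont$. The carrier then derives $\mathit{Msg}_{\kappa,A}$, and we add $\mathit{Col}_\kappa\sqcap\exists V.\mathit{Msg}_{\kappa,A}\sqsubseteq A$.

The carrier sends every bit of the state of $w$. Each clause of $v$ becomes an axiom over one further concept name $M$. We read $M_v$ as $M$, a premise $M_w$ as $\exists W_{j,\rho}.M$, and a conclusion $M_w$ as sending $M$. There are constantly many labels, colours and clause forms, so $\T$ has polynomial size.

Consider a model of $\Ont\cup\T$. The state of each $q_i$ has at most one carrier. This holds for $q_0$ by definition. A carrier for $q_{i+1}$ has an edge to the carrier for $q_i$ under a role feeding the axiom $\alpha$ of that tether. It is thus an $\alpha$-neighbour of that carrier, and \eqref{eq:fun} applies. We can therefore map $\Gamma$ into the model from the root downwards, sending each child to the successor described above. The two parents of a rail vertex agree on its image. Making $M_v$ true iff the image of $v$ is in $M$ satisfies all clauses.

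Conversely, take a satisfying assignment. Lemma~\ref{lem:rewire} gives a model that contains $D$ and has an induced occurrence of $\Gamma$ outside $D$. Interpret the fresh symbols as intended on this occurrence, and as empty elsewhere. The axioms for $\mathit{Msg}$ hold because the recipient is the only element of colour $\kappa$ that equals or is linked to the sender. The other axioms hold by construction.
\end{proof}

In the programs below, states also record the position within the walks from Lemma~\ref{lem:shapes}, and the colour. In a tree, the colour is the depth modulo $3$ together with the index among siblings. In a ladder, it is the position modulo $3$, with separate colours for the two paths and for the rungs.

\emph{Paths.} Take a deterministic polynomial-space machine that always halts. Place its successive configurations along a path that repeats $\eta\to^+\eta$. A rejecting configuration has the empty clause. This gives \cc{PSpace}-hardness.

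\emph{Trees.} Take an alternating polynomial-space machine that always halts and has two successors for each non-halting configuration. Place these configurations at forks and halting ones at leaves. The walks $\eta'\to^*\eta$ and $\eta''\to^*\eta$ lead to the successors. Let $M$ mean rejection. Horn clauses assert it at rejecting leaves, propagate it upwards, and forbid it at the root. This gives \cc{ExpTime}-hardness.

\emph{Ladders.} Consider Horn formulas with $N=2^n$ clauses over the variables $0,\dots,N-1$, with at most two premises per clause, given by a circuit that computes the $i$th clause. Their satisfiability is \cc{ExpTime}-hard, since such formulas describe the computation tables of deterministic exponential-time machines. Give clause $i$ the slots $3i$ and $3i+1$ for its premises and $3i+2$ for its conclusion. Some slots may be unused.

Lay out a path from the root with one fork for each slot, and a rail whose junctions are numbered starting from $q_0$. If slot $t$ holds the variable $x$, run a rung from fork $t$ to junction $3Nx+t$. Distinct slots reach distinct junctions. End the rail at the highest junction used. The state of a vertex is its position in this layout.

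On each rung, excluding its fork, make the variables $M_v$ equivalent. Do the same on the rail between junctions $3Nx$ and $3Nx+3N-1$, for each $x$. All rungs of the variable $x$ now share one truth value. Along the stretch through the three forks of clause $i$, use Horn clauses to accumulate the conjunction of the premises and to imply the conclusion, or a contradiction if there is none. The clauses of this program are satisfiable iff the formula is. This gives \cc{ExpTime}-hardness.

\section{Proof of the upper bounds}

Let $\K=\Ont\cup\T$, and assume that it mentions an individual. Constants hidden in $O(\cdot)$ depend on $\Ont$. Membership in \cc{NExpTime} always holds, by translation into $\mathcal{C}^2$. A model of $\K$ is disjunctive if it is so as a model of $\Ont$.

Let $\sqsubseteq^*$ be the reflexive-transitive closure of the DL5 axioms of $\K$. A role $U$ \emph{strictly feeds} $\alpha$ if there is an axiom $U\sqsubseteq V^-$ with $V\sqsubseteq^*S_\alpha$. \emph{Strict tethers} are defined accordingly, and they are tethers in every model of $\K$. Looking at the last use of DL6 in a derivation shows:
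\begin{itemize}
\item[($\dagger$)] If the closure of an edge from $x$ to $d\neq x$ contains $S_\alpha(d,x)$, then it contains $U(x,d)$ for some $U$ that strictly feeds $\alpha$.
\end{itemize}

\subsection{Models that are not disjunctive}

\begin{lemma}\label{lem:horn}
For an \dl{ELHO} ontology $\T$, one can list in exponential time Horn ontologies of polynomial size, called \emph{candidates}, with two properties. Every non-disjunctive model of $\K$ expands to a model of a candidate. Every model of a candidate becomes a model of $\K$ after deleting some edges.
\end{lemma}

\begin{proof}
To form a candidate, keep one disjunct in each DL1 axiom of $\K$ with $m\geq2$. Add the diagram of a structure $D$ over the signature of $\K$ with $O(|\K|)$ elements. For each $\alpha$, either set $n_\alpha=1$, or replace $\alpha$ by
\[
B_\alpha\sqcap\exists S_\alpha.C_\alpha\sqsubseteq\{d_\alpha\},\qquad
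C_\alpha\sqcap\exists U.\{d_\alpha\}\sqsubseteq\{e_{\alpha,U}\}\quad\text{for all $U$ strictly feeding $\alpha$}.
\]
Here $d_\alpha,e_{\alpha,U}\in D$, and $d_\alpha$ must satisfy all DL2 and DL4 axioms of $\K$ within $D$.

Let $\I$ be a non-disjunctive model. As D1 fails, suitable disjuncts exist. Suppose that $\alpha$ fails with $n_\alpha=1$. As D3 fails, exactly one element $d_\alpha$ has $\alpha$-neighbours. As D2 fails, suitable elements $e_{\alpha,U}$ exist. Let $D$ consist of these elements, the witnesses of the $d_\alpha$, and the named elements.

Now take a model of a candidate. Choose witnesses for $\K$, those of each $d_\alpha$ within $D$, and keep only the closures of witness edges. Only a replaced axiom $\alpha$ could fail, and only at $d_\alpha$. An $\alpha$-neighbour of $d_\alpha$ is either a witness of $d_\alpha$ or, by ($\dagger$), some $e_{\alpha,U}$. It thus lies in $D$, so $\alpha$ holds.
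\end{proof}

Let $\beta$ be a set of concept names. An element is \emph{generic} for $\beta$ if it satisfies $\beta$ and has only those concept names of $\K$ that all elements satisfying $\beta$ have. In a power $\I^\omega$, if $\beta$ is satisfied at all, then either exactly one element satisfies it or infinitely many are generic for it. To see this, take any sequence of elements of $\I$ that satisfy $\beta$ and among them show all sets of concept names that such elements have.

An edge $S(d,e)$ is \emph{free} if its closure does not make $(d,e)$ a channel. That is, no $S'$ with $S\sqsubseteq^*S'$ is reversible, and no $\alpha$ has $S\sqsubseteq^*S_\alpha$, $d\in B_\alpha$ and $e\in C_\alpha$. Adding the closure of a free edge never violates DL4--DL6. Targets of free edges can therefore be shared, as in \cite{BBL05,CFCHH14b}.

\begin{lemma}\label{lem:share}
Let $\T$ be in \dl{ELHO}. If $\K$ has a non-disjunctive model, then it has a model with a choice of witnesses and a set $R$ of $O(|\K|)$ elements, including the named ones, such that every free witness edge ends in $R$.
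\end{lemma}

\begin{proof}
Expand the model to a model $\I$ of a candidate. Then $\I^\omega$ satisfies the candidate too. Delete edges to obtain a model of $\K$. Let $N\geq1$ bound the numbers in DL2 axioms; it is a constant. Consider the sets $\beta=\{C\}\cup\sigma$, where $C$ is a concept name of $\K$ and $\sigma$ is a type. For each satisfied $\beta$, put into $R$ either $N$ generic elements or the unique element satisfying it. Add the named elements.

Let $S(d,e)$ be a free witness edge for $B\sqsubseteq{\geq}n\,S.C$ with $e\notin R$, and let $\sigma$ be the type of $e$. Then $R$ has $N$ elements generic for $\{C\}\cup\sigma$. One of them, $z$, is not among the other $n-1$ witnesses. Add the closure of $S(d,z)$ and use $z$ in place of $e$. The element $z$ has type $\sigma$, so the new edge is free and respects DL9. It has no concept name that $e$ lacks, so DL3 is respected. Do this for all such edges.
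\end{proof}

\emph{Level at most $1$.} Disjunctive models have bounded size, and paths of channels have fewer than $\ell$ edges for a constant $\ell$. In the model of Lemma~\ref{lem:share}, keep only the elements reachable from $R$ by witness edges. They induce a model. A shortest path of witness edges from $R$ contains no free edge, so it has fewer than $\ell$ edges. Thus a satisfiable $\K$ always has a model of polynomial size, and $\Ext(\Ont)$ is in \cc{NP}.

\subsection{Level 0}

As C1 fails, it suffices to test $\K=\Ont'\cup\T$ for each of the constantly many Horn strengthenings $\Ont'$. Take $\ell$ as above. Consider any conjunction $\varphi(x_0,\dots,x_\ell)$ that asserts, for each $i<\ell$, either $U(x_i,x_{i+1})$ with $U$ reversible, or $B_\alpha(x_i)\wedge S_\alpha(x_i,x_{i+1})\wedge C_\alpha(x_{i+1})$. For some $i<j$ we have $\Ont'\models\varphi\to x_i=x_j$. Otherwise a product of countermodels would contain a path of $\ell$ channels. Fix these finitely many \emph{path rules}.

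The algorithm keeps nodes with concept names, role edges, marks declaring some nodes distinct, and partial Skolem functions $f_{\gamma,j}$ for the DL2 axioms $\gamma$. It starts with one node per individual. With highest priority, it applies the path rules and all axioms other than DL2 as forward rules. It merges nodes that are derived equal, and then also merges their images under each Skolem function. It rejects if it derives $\bot$ or merges distinct nodes.

When these rules are exhausted, it considers an axiom $\gamma=(B\sqsubseteq{\geq}n\,S.C)$ and a node $d$ with $B$. Let $\beta$ consist of $C$ and all $C'$ such that $B'\sqsubseteq\forall S'.C'$ is in $\K$, $S\sqsubseteq^*S'$, and $d$ has $B'$. It applies the first of the following steps that changes anything.
\begin{enumerate}
\item Unless they exist, create distinct nodes $z_{\beta,n,1},\dots,z_{\beta,n,n}$ with the names $\beta$.
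\item If $\exists S'.B'\sqsubseteq C'$ is in $\K$, $S\sqsubseteq^*S'$, and some $z_{\beta,n,j}$ has $B'$, add $C'$ to $d$.
\item Suppose that $S(d,z_{\beta,n,j})$ would not be free for some $j$. Unless they exist, create distinct $S$-successors $f_{\gamma,1}(d),\dots,f_{\gamma,n}(d)$ of $d$, each with all names of $z_{\beta,n,j}$.
\end{enumerate}
It accepts when no rule or step changes anything.

\emph{Running time.} There are $O(|\K|)$ individuals and $z$-nodes, and every node is the value of a Skolem term over one of them. When step~3 is applied, all existing Skolem edges are channels and the path rules are exhausted. A shortest term for $d$ passes through distinct nodes, so its depth is less than $\ell$. Step~3 thus gives a value to a new term of depth at most $\ell$, and defined terms stay defined. There are polynomially many such terms, and hence polynomially many steps.

\emph{Soundness.} Let $\I\models\K$, and choose witnesses in $\I^\omega$. We maintain a homomorphism into $\I^\omega$ that respects the distinctness marks, sends $z$-nodes to generic elements, and sends Skolem successors to the chosen witnesses. The $n$ witnesses of the image of $d$ satisfy $\beta$. So $n$ distinct generic elements exist for step~1. These witnesses also have every name of a generic element, which justifies steps~2 and~3. The other rules are valid in $\I^\omega$. Hence the algorithm does not reject.

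\emph{Completeness.} Suppose that it accepts. For every $d$ and $\gamma$ as above without Skolem successors, add the closures of the edges $S(d,z_{\beta,n,j})$, using the final $\beta$. These edges are free by step~3. They respect DL3 by step~2 and DL9 by the definition of $\beta$. The result is a model of $\K$.

\subsection{Forest models}

The next two lemmas hold for an arbitrary ontology $\K$, with strict tethers defined from all its axioms. The constructions are in the spirit of the quasi-forest models of \cite{CEO09}.

Let $\I\models\K$, with a choice of witnesses. Let $\Lambda$ contain the named elements and be closed under strict tethers: if $d\in\Lambda$ and $(d,e)$ is a strict tether, then $e\in\Lambda$. The \emph{unravelling} $\I_\Lambda$ consists of $\I|_\Lambda$ and all sequences $d_0d_1\cdots d_k$, $k\geq1$, with $d_0\in\Lambda$ and $d_1,\dots,d_k\notin\Lambda$. Each $d_i$ must be a witness of $d_{i-1}$ and differ from $d_{i-1}$ and $d_{i-2}$. A sequence inherits the concept names and loops of $d_k$. It is joined to its parent $d_0\cdots d_{k-1}$ as $d_k$ is to $d_{k-1}$. For each witness edge from $d_k$ to an element of $\Lambda$ other than that parent, it receives a copy of the closure of the edge.

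\begin{lemma}\label{lem:unravel}
$\I_\Lambda$ is a model of $\K$.
\end{lemma}

\begin{proof}
Mapping sequences to their last elements preserves role edges, and it preserves concept names exactly. Every element has copies of its witnesses, and the edges are closed under DL5 and DL6. Only DL4 remains. The map is injective on a sequence together with the elements linked to it, so DL4 holds at sequences. For $d\in\Lambda$, it is injective on $\Lambda$ together with the children of $d$. If any other sequence were an $\alpha$-neighbour of $d$, then by ($\dagger$) its last element $x$ would give a strict tether $(d,x)$. This contradicts $x\notin\Lambda$.
\end{proof}

A \emph{forest model} has a finite \emph{core} $\Omega$ containing the named elements. The other elements form a rooted forest, and two of them are linked only if they are parent and child. The \emph{width} is the maximum of $|\Omega|$, the number of trees, and the branching degree.

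\begin{lemma}\label{lem:forest}
Given $\K$ and $w$ in unary, one can decide in exponential time whether $\K$ has a forest model of width at most $w$. For fixed $k$, there is a polynomial-space test that accepts only satisfiable $\K$, and accepts whenever there is such a model whose forest has no subdivided complete binary tree of height $k$.
\end{lemma}

\begin{proof}
Enumerate the structures on $\Omega$. A \emph{state} describes an element $v$, its parent if any, and the structure they induce together with $\Omega$. For each core element it also gives an \emph{allowance} for each DL4 axiom and a \emph{debt} for each DL2 axiom, bounded by the number in the axiom. These are upper and lower bounds, respectively, on how many elements of the subtree of $v$ count towards that axiom at that core element.

A \emph{transition} lists at most $w$ child states that agree with the state on $\Omega\cup\{v\}$. In the combined structure, no axiom may be violated at $v$ or on an edge at $v$. The contribution of $v$ plus the children's allowances is at most the allowance of $v$. The contribution of $v$ plus the children's debts is at least the debt of $v$, and no child has a larger debt than $v$.

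A run is accepting if every infinite branch is eventually free of debt. It then has only finitely many indebted nodes, so all debts are paid. We look for at most $w$ parentless states with accepting runs. The core must satisfy all axioms, where its counts for DL4 and DL2 are increased by the allowances and debts of these states. Such runs assemble into a forest model. Conversely, a forest model yields such runs if allowances count actual $\alpha$-neighbours and debts count chosen witnesses.

States and transitions have polynomial size. A greatest fixpoint finds the debt-free states with a run, and a least fixpoint then finds the other states with an accepting run. This takes exponential time.

For the second claim, let $Q_0=\emptyset$. Put a state in $Q_{i+1}$ if it starts a sequence of transitions, each continuing at one child and having all other children in $Q_i$. The sequence must either end with all children in $Q_i$, or be infinite and eventually debt-free. An infinite sequence can be guessed as a lasso. By induction and Savitch's theorem, membership in $Q_k$ is in \cc{PSpace}. All states in $Q_k$ have accepting runs. If a tree has no subdivided binary tree of height $k$, then each node has at most one child whose subtree has one of height $k-1$. Following that child shows, by induction, that the root state lies in $Q_k$.
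\end{proof}

\emph{Level at most $3$.} If $\K$ has a non-disjunctive model, then some candidate is satisfiable. This can be tested in exponential time. If it has a disjunctive model $\I$, let $\Lambda$ be the closure of the named elements under strict tethers. As C4 fails, $|\Lambda|=O(|\K|)$. So $\I_\Lambda$ is a forest model of polynomial width, and Lemma~\ref{lem:forest} applies. Both tests accept only satisfiable $\K$, so $\Ext(\Ont)$ is in \cc{ExpTime}.

\subsection{Level at most 2}

As C3 fails, disjunctive models have bounded size and can be guessed. There is also a $k$ such that no model of $\Ont$ contains a $k$-tree or a $k$-ladder. Suppose that $\K$ has a non-disjunctive model. We construct a forest model to which the second part of Lemma~\ref{lem:forest} applies.

Take $\I$ and $R$ from Lemma~\ref{lem:share}. Let $\Lambda$ be the closure of $R$ under strict tethers; it may be infinite. Let $\J=\I_\Lambda$. Form a spanning forest $F$ of $\J$, rooted at $R$, from a breadth-first forest of strict tethers on $\Lambda$ and the parent--child edges of the unravelling. The latter copy witness edges that end outside $R$, and these are not free. So all edges of $F$ are channels, and $F$ has no $k$-tree. Unlink every pair of elements unless they are adjacent in $F$ or one is a witness of the other. Let $b=O(|\K|)$ bound the branching of $F$ and the number of witnesses of an element.

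Call $e\notin R$ an \emph{entry} if it is a witness of some $x(e)\neq e$ that is not adjacent to it in $F$. Then $e\in\Lambda$ and $(x(e),e)$ is a channel. Every link outside $F$ has an end in $R$ or at an entry. If there are polynomially many entries, then $R$ and the entries form the core of a forest model of polynomial width, as required.

To bound their number, we use the following fact. Let more than $(b+1)^k$ vertices, but finitely many, be marked in a rooted tree of branching at most $b$. Then there is a \emph{comb}: a downward path with $k$ disjoint downward \emph{teeth} that start on it, are otherwise disjoint from it, and end at marked vertices. A tooth may have length zero. Indeed, descend from the root, always to a child whose subtree has most marks. A tooth starts wherever the number of marks in the current subtree drops. A drop takes this number from $m$ to at least $(m-1)/b$, so at least $k$ drops are needed to reach zero.

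Apply Lemma~\ref{lem:palette} to $\J$. Removing the exceptional elements splits $F$ into at most $|R|+cb$ trees. Let $t$ be the number of edge labels, and suppose that the number of entries exceeds
\[
c+cb+b\,t\,(|R|+cb)^2\,(b+1)^k .
\]
Discard the at most $c+cb$ entries $e$ for which $e$ or $x(e)$ is exceptional. By the pigeonhole principle, there are more than $(b+1)^k$ remaining entries that lie in one tree, whose sources $x(e)$ are distinct and lie in one tree, and whose edges $(x(e),e)$ all have the same label $\zeta$.

Find one comb for these sources and, independently, one for these entries. The second comb lies in $\Lambda$, so its edges are tethers, and its teeth are paths of channels when read upwards. Take disjoint copies of the two combs, and join the tip of the $i$th tooth of the first to that of the second by an edge labelled $\zeta$. This pattern is a $k$-ladder. Each of its stars has an occurrence in $\J$ that avoids the exceptional elements. At the tips this holds because $x(e)$ and $e$ are not adjacent in $F$. So the ladder is drawn from a palette and occurs in a model of $\Ont$, a contradiction.

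Hence $\Ext(\Ont)$ is in \cc{PSpace}. This completes the proof of Theorem~\ref{thm:main}.

\section{Further complexity results}

\subsection{Computing the level}

\begin{proof}[Proof of Proposition~\ref{prop:meta}]
Channels, tethers, disjunctiveness, and the failure of all Horn strengthenings are definable by $\mathcal{C}^2$ formulas of polynomial size. The last says that D1 holds or some element has two $\alpha$-neighbours. With fresh predicates, $\mathcal{C}^2$ can require an injective, non-surjective function on a set, with its graph inside a given definable relation. It can thus require an infinite set or an infinite path. By compactness, C1, C2, C4 and the last case of C3 reduce to $\mathcal{C}^2$ satisfiability.

So does the question whether $(\HH,\St)$ is a palette. For each star, require disjoint infinite sets of the right types, one for each vertex, and bijections with the right labels from the centre set to the leaf sets. Lemma~\ref{lem:shapes} then decides the other cases of C3.

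Each of C3 and C4 implies C1 or C2. So the level is nonzero iff C1 or C2 holds, which is decidable in \cc{NExpTime}. For hardness, let $A,A'$ be fresh. The ontology $\Ont\cup\{\top\sqsubseteq A\sqcup A'\}$ has nonzero level iff $\Ont$ has a model with at least two elements. This is \cc{NExpTime}-hard by the reduction of Appendix~\ref{sec:nexp}, whose outputs have no one-element models.
\end{proof}

\subsection{Expressive extensions}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
The four conditions reduce to $\mathcal{C}^2$ satisfiability as above. For the first three lower bounds, we add fixed $\mathcal{L}$ axioms to $\Ont$ so that it has level $4$. This suffices, because these fragments contain \dl{ELHO}. All added symbols are fresh.

\emph{\dl{ALCHOI}.} If the condition holds, add $\top\sqsubseteq A\sqcup A'$ and $U_\alpha\sqsubseteq S_\alpha^-$ for all $\alpha$. Interpreting $U_\alpha$ as the inverse of $S_\alpha$ turns the given paths into paths of tethers, and $A,A'$ can be chosen so that D1 holds. If the condition fails, paths of strict tethers in models of $\K$ have bounded length, since all DL4 axioms come from $\Ont$. The closure of the named elements then has polynomial size, and Lemmas~\ref{lem:unravel} and~\ref{lem:forest} apply.

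\emph{\dl{ALCHOQ}.} If the condition holds, Lemmas~\ref{lem:rewire} and~\ref{lem:palette} give arbitrarily long induced paths $x_0,x_1,\dots$ along reversible roles. Add $\top\sqsubseteq A\sqcup A'$, and add $E_{j+1}\sqsubseteq{\leq}1\,V.E_j$ for all $j\in\mathbb{Z}_3$ and all roles $V$ of $\Ont$. Let $E_j$ consist of the $x_i$ with $i\equiv j\pmod 3$. The new axioms hold, and every $(x_{i+1},x_i)$ is a tether. If the condition fails, paths of strict tethers have bounded length, since their reversals follow reversible roles of $\Ont$. Numbers are unary, so at most $|\K|$ tethers leave each element. The closure of the named elements again has polynomial size.

\emph{Horn.} If the condition holds, add $U_\alpha\sqsubseteq S_\alpha^-$ for all $\alpha$, together with $U\sqsubseteq V^-$ and $\top\sqsubseteq{\leq}1\,V.\top$. A model that satisfies no Horn strengthening satisfies D1 or D2 once each $U_\alpha$ is the inverse of $S_\alpha$. If it is large, $V$ and $U$ can form a long path of tethers. If the condition fails, test the interpretations of bounded size, and test $\Ont'\cup\T$ for each Horn strengthening $\Ont'$.

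\emph{\dl{ALCHIQ}.} If the condition holds, compactness gives an axiom $B\sqsubseteq\{o\}$ and an infinite model in which $B$ is nonempty. Use the sets $P_0,\dots,P_L$ of Appendix~\ref{sec:nexp}, with $U\sqsubseteq V^-$ and $\top\sqsubseteq{\leq}1\,V.\top$. Require $P_0\sqsubseteq B$ and $\top\sqsubseteq\exists W.P_L$, and give each element of $P_{i+1}$ a $U$-successor in $P_i$. The infinite model expands to satisfy these axioms, and they make every $P_i$ a singleton. The tiling reduction applies as before. If the condition fails, test the interpretations of bounded size, and test $\K$ with each axiom $B\sqsubseteq\{o\}$ replaced by $B\sqsubseteq\bot$. Both tests take exponential time.
\end{proof}

\end{document}
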